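\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\snr}{\mathit{snr}}

\title{Single-Sample Capacity Regions of Families of Multi-User Gaussian Channels with Continuous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a continuous-time multi-user white Gaussian channel can carry when its decoders keep only time samples of their outputs, while its encoders, subject to average power constraints, have continuous, noiseless and instantaneous feedback. Our main result concerns broadcast channels with any number of receivers, messages for arbitrary groups of receivers, and noises that are independent or belong to an explicit class of nonnegatively correlated ones. If each decoder keeps a single sample, the capacity region is $\sum_i \bar R_i/\snr_i\le P/2$, where $\bar R_i$ is the total rate decoded by receiver $i$. A common message thus costs as much energy as separate copies of it. For independent noises and any positive sampling rate, we determine the common-message capacity to within $3.5$ bits per sample, and the private-message capacity region to within $4.5$ bits per sample per receiver, uniformly in all channel parameters. The converses rest on an entropy inequality for Brownian motions driven by one control. We also derive the single-sample capacity region of a multiple access channel in which any subset of the senders has feedback. For an interference channel with independent noises, nonzero direct gains and feedback from each receiver to its own sender, we show that the capacity region equals the infinite bandwidth non-feedback region if and only if the interference graph is acyclic.
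\end{abstract}

\section{Introduction}\label{intro}

Since Shannon~\cite{sh48}, the white Gaussian channel has been described by two resources: power, and the number of samples per second. In the Brownian motion formulation, the channel is
\begin{equation}\label{p2p}
Y(t)=\int_0^t X(s)\,ds+B(t),\qquad 0\le t\le T,
\end{equation}
where $X$ has average power at most $P$. Without feedback, a decoder that keeps $\nu$ evenly spaced samples per second can receive
\begin{equation}\label{shannon}
\frac{\nu}{2}\log\Big(1+\frac P\nu\Big)
\end{equation}
nats per second and no more; see~\cite{ceg13} for more general samplers. This rate tends to $0$ with $\nu$. As $\nu\to\infty$ it tends to $P/2$, the capacity of the unsampled channel with or without feedback~\cite{kzz71}.

Liu and Han~\cite{lh14} used this formulation to find the infinite bandwidth capacity regions of the multiple access channel (MAC) with or without feedback, and of the interference channel (IC) and the broadcast channel (BC) without feedback. They also introduced the sampled feedback channel
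\begin{equation}\label{sampled}
Y(t_k)=\int_0^{t_k}X(s,M,Y_0^s)\,ds+B(t_k),\qquad k=1,\ldots,n,
\end{equation}
and showed that, for a fixed regular encoder, its mutual information converges to that of the unsampled channel as the sampling becomes fine. This was extended in~\cite{lh19} and made quantitative by Han and Shamai~\cite{hs22}.

In these works (\ref{sampled}) serves as an approximation. It is also a channel in its own right, in which the decoder sees samples but the encoder sees the whole path. We fix the sampling, let the encoders vary, and ask: \emph{what are the capacity regions of the multi-user versions of (\ref{sampled})?} We are not aware of earlier published work on this question. Two heuristic examples indicate what to expect.

\begin{exmp}\label{ex1}
With one receiver, the encoder can use the Brownian bridge drift $X(t)=(z-Y(t))/(T-t)$ to pull the output toward a target $z$. Reaching precision $e^{-RT}$ costs energy about $2RT$. So the digits of the single number $Y(T)$ can carry the full rate $P/2$. This is a form of the Schalkwijk--Kailath scheme~\cite{sk66}, and an instance of F\"ollmer's identification of relative entropy with control energy~\cite{fo85,le13}. We use it as a tool and do not claim it as new.
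\end{exmp}

\begin{exmp}\label{ex2}
Now send one message to two receivers, $Y_i(t)=\int_0^tX\,ds+B_i(t)$, with independent noises. Unsampled decoders can both receive it at rate $P/2$. Steering $Y_1(T)$ and $Y_2(T)$ one after the other gives only $P/4$. To see why this cannot be improved, fix the message and put $\hat X_i=\E[X(t)|Y_i(t)]$. Differentiating entropies along the flow gives
$$
-\frac{d}{dt}h(Y_i(t))\le\frac12\E\hat X_i^2,\qquad
-\frac{d}{dt}h(Y_1(t),Y_2(t))\le\frac12\E(X-\hat X_1)^2+\frac12\E(X-\hat X_2)^2 .
$$
The three bounds add up to $\E X^2$. Decoding requires each marginal entropy to fall by about $RT$, and hence the joint entropy to fall by at least about $2RT$. Thus $4R\le P$.
\end{exmp}

We now describe our results, each after the relevant earlier work. Throughout, feedback is noiseless and instantaneous, and the inputs have no amplitude or bandwidth limit.

\medskip
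{\bf Gaussian MACs.} In discrete time, feedback enlarges the capacity region by letting the senders cooperate~\cite{cl81}, and Ozarow~\cite{oz84} found the region for two senders. At infinite bandwidth the region is $R_j\le P_j/2$, with or without feedback~\cite{lh14}.

In Section~\ref{MAC}, we find the single-sample capacity region when an arbitrary subset of the senders has feedback. If all of them do, sampling loses nothing. \hfill$\blacksquare$

\medskip
{\bf Gaussian ICs.} Suh and Tse~\cite{st11} approximated the discrete-time two-user feedback capacity region within two bits, using routes that pass through the other user's feedback link. At infinite bandwidth the non-feedback region is a box~\cite{lh14}, and feedback enlarges it for some channels~\cite{lh19}.

In Section~\ref{IC}, we assume independent noises, nonzero direct gains and feedback from each receiver to its own sender. We show that one sample per decoder achieves the box, and that the box is the capacity region exactly when the interference graph has no directed cycle. \hfill$\blacksquare$

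\medskip
{\bf Gaussian BCs.} Feedback does not help a physically degraded Gaussian BC~\cite{el81,lh19}, but it can help other Gaussian BCs~\cite{ol84,lh19}. Ozarow and Leung~\cite{ol84} gave an outer bound by revealing one output to the other receiver, and linear feedback codes are studied in~\cite{amf12,bsw15}. In all these models, each decoder sees as much of its own output as the encoder does.

Section~\ref{BC} contains our main results. Under a condition on the noise that includes independence, we derive the exact single-sample capacity region for any number of receivers and any pattern of private and common messages. The capacity for one common message is $(\sum_i1/C_i)^{-1}$, where $C_i=\snr_iP/2$, whereas the cut-set bound gives $\min_iC_i$. At every positive sampling rate we obtain the region within a gap per sample that is independent of the power. For independent noises, the gap is a universal constant when all messages are private or when there is just one message common to all. \hfill$\blacksquare$

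\section{Sampled Channels with Continuous Feedback}\label{prelim}

Logarithms are natural, $[m]=\{1,\ldots,m\}$ and $[x]^+=\max(x,0)$. The \emph{energy} of a signal is the integral of its square.

In a code of duration $T$, a message of rate $R$ is uniform over $\lceil e^{TR}\rceil$ values. The messages are independent of one another and of the noise. Each input is a measurable non-anticipating functional of its sender's messages and of the output paths fed back to that sender. It need not be continuous in time. We consider codes for which the channel equations, and any closed subsystem of them, have a unique strong solution. A sender with power limit $P>0$ must use energy at most $PT$ almost surely.

At \emph{sampling rate} $\nu>0$, we take $T=n/\nu$, and each decoder sees its own output only at the times $t_k=k/\nu$, $k\in[n]$. At sampling rate $\nu=0$, it sees its output only at time $T$; then $n=1$ and $t_1=T$. We set $t_0=0$. A rate tuple is \emph{achievable} if there are codes with $T\to\infty$ for which the probability that some decoder errs tends to $0$. The \emph{capacity region} is the closure of the set of achievable tuples.

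If every sender's energy, divided by $T$, converges in probability to a number below its power limit, then switching a sender off when its budget runs out changes the error probability by $o(1)$. We verify power constraints in this form.

We use two known facts about a process $Y(t)=\int_0^tb\,ds+B(t)$ whose drift $b$ is adapted and has finite expected energy. First, if $b(t)$ is a functional of $M$ and $Y_0^t$, with $M$ independent of $B$, then~\cite{kzz71}
\begin{equation}\label{KZZ}
I(M;Y_0^T)=\frac12\int_0^T\E\big(b(t)-\E[b(t)|Y_0^t]\big)^2dt .
\end{equation}
Second, if $B$ is a standard $d$-dimensional Brownian motion, the relative entropy of the law of $Y$ with respect to Wiener measure is at most $\frac12\E\int_0^T|b|^2dt$ \cite[Proposition 1]{le13}. Passing to the endpoint gives
\begin{equation}\label{Follmer}
h(Y(T))\ge\frac d2\log(2\pi T)-\frac12\E\int_0^T|b|^2dt .
\end{equation}
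Together with the Gaussian upper bound on entropy, this shows that all differential entropies below are finite.

For $T\ge1$ and $0\le\alpha<\beta$, call
$$
J(\alpha,\beta)=[\,T-e^{-2\alpha T},\,T-e^{-2\beta T})
$$
a \emph{window} of \emph{width} $\beta-\alpha$. Finitely many windows of any prescribed widths fit disjointly into $[T-1,T)$. The next lemma makes Example~\ref{ex1} precise. It also shows that a message written in one window survives whatever is written in later ones.

\begin{lem}\label{steer}
Fix $0\le R<\beta-\alpha$. Let $Y(t)=\int_0^tb\,ds+B(t)$, and let $M\in[L]$, where $\log L=RT+o(T)$, be determined by the start of $J=J(\alpha,\beta)$. Put $\Lambda_l=e^{-\alpha T}(\mathbb Z+l/L)$, and let $z$ be a point of $\Lambda_M$ nearest to the value of $Y$ at the start of $J$. Suppose that
\begin{equation}\label{bridge}
b(t)=\frac{z-Y(t)}{T-t},\qquad t\in J,
\end{equation}
and that the energy of $b$ after $J$ is $O(T)$ in probability. Then $\frac1T\int_Jb^2dt\to2(\beta-\alpha)$ in probability. Moreover, with probability tending to $1$, $\Lambda_M$ is the nearest of $\Lambda_1,\ldots,\Lambda_L$ to $Y(T)$.
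\end{lem}

\begin{proof}
Use the clock $v=-\log(T-t)$, which runs over $[2\alpha T,2\beta T)$ during $J$. In this clock, $dW=dB/\sqrt{T-t}$ defines a standard Brownian motion. The process $V=(Y-z)/\sqrt{T-t}$ satisfies
$$
dV=-\tfrac12V\,dv+dW,\qquad |V(2\alpha T)|\le\tfrac12 .
$$
This is an Ornstein--Uhlenbeck process with stationary variance $1$. Since $\int_Jb^2dt=\int V^2dv$, the ergodic theorem gives the first claim.

At the end of $J$, we have $|Y-z|=O(e^{-\beta T})$ in probability. In the remaining time $e^{-2\beta T}$, the noise adds $O(e^{-\beta T})$ and, by Cauchy--Schwarz, the drift adds $O(\sqrt T e^{-\beta T})$. Both are negligible compared with the distance $e^{-\alpha T}/L$ between neighboring cosets.
\end{proof}

When (\ref{bridge}) is used, we say that $M$ is \emph{written into} $Y$ in the window $J$.

\section{Gaussian MACs}\label{MAC}

Consider the MAC
\begin{equation}\label{eqMAC}
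Y(t)=\sum_{j=1}^m\int_0^tX_j(s)\,ds+B(t),
\end{equation}
where sender $j$ has a message $M_j$ of rate $R_j$ and power limit $P_j$. The senders in a set $F\subset[m]$ have feedback of $Y$, and the others have none.

\begin{thm}\label{thmMAC}
At sampling rate $0$, the capacity region of (\ref{eqMAC}) consists of all $(R_1,\ldots,R_m)\in\mathbb R_+^m$ such that
$$
R_j\le P_j/2\quad(j\in[m]),\qquad
\sum_{j\notin F}R_j\le\Big(\sum_{j\in F}\sqrt{P_j/2-R_j}\Big)^2 .
$$
If $F=[m]$, the capacity region is $\{R_j\le P_j/2,\ j\in[m]\}$ at every sampling rate.
\end{thm}

\begin{proof}
Let $M_0=(M_j)_{j\notin F}$ and $R_0=\sum_{j\notin F}R_j$.

{\bf The converse part.} Let $M_{-j}$ denote all messages but $M_j$. Fano's inequality and (\ref{KZZ}), applied given $M_{-j}$, yield
$$
TR_j-o(T)\le I(M_j;Y_0^T|M_{-j})=\frac12\int_0^T\E\big(X_j-\E[X_j|M_{-j},Y_0^t]\big)^2dt .
$$
Hence $R_j\le P_j/2$ at any sampling rate. For $j\in F$, put $\hat X_j(t)=\E[X_j(t)|M_0,Y_0^t]$ and $c_j=\frac1T\int_0^T\E\hat X_j^2dt$. Since $M_0$ is part of $M_{-j}$, the same display gives $c_j\le P_j-2R_j+o(1)$.

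Given $M_0$, the inputs of the senders outside $F$ are deterministic. By the innovations theorem \cite[Chapter 7]{ls01}, subtracting their integrals from $Y$ leaves a Brownian motion with drift $\sum_{j\in F}\hat X_j$. So (\ref{Follmer}) and the triangle inequality give
$$
h(Y(T)|M_0)\ge\frac12\log(2\pi T)-\frac T2\Big(\sum_{j\in F}\sqrt{c_j}\Big)^2 .
$$
Also $h(Y(T))\le O(\log T)$, because $\E Y(T)^2=O(T^2)$. At sampling rate $0$, Fano's inequality gives $TR_0-o(T)\le I(M_0;Y(T))$, and the last constraint follows.

{\bf The achievability part.} If $F$ is empty, there is nothing to prove. Otherwise we may assume that all the constraints are strict. During $[0,T-1]$, the senders outside $F$ use an unsampled non-feedback code, which exists since $R_j<P_j/2$ \cite[Theorem 3.1]{lh14}. The senders in $F$ stay silent and compute the same estimate of $M_0$ from the feedback.

Next, each $j\in F$ writes $M_j$ into $Y$ in a window of its own, of width $R_j+\eps$. In a last window, of width $R_0+\eps$, they write the estimate of $M_0$ together. There, sender $j$ supplies the fraction $\theta_j$ of the drift (\ref{bridge}), where the $\theta_j$ are proportional to $\sqrt{P_j/2-R_j}$ and sum to $1$. The power of sender $j$ tends to $2(R_j+\eps)+2\theta_j^2(R_0+\eps)$, which is below $P_j$ for small $\eps$. By Lemma~\ref{steer}, all messages can be read from $Y(T)$.
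\end{proof}

\section{Gaussian ICs}\label{IC}

Consider the IC
\begin{equation}\label{eqIC}
Y_i(t)=\sum_{j=1}^ma_{ij}\int_0^tX_j(s)\,ds+B_i(t),\qquad i\in[m].
\end{equation}
Sender $i$ has power limit $P_i$, a message $M_i$ for receiver $i$, and feedback of $Y_i$. The \emph{interference graph} has an arc $j\to i$ whenever $j\ne i$ and $a_{ij}\ne0$.

\begin{thm}\label{thmIC}
Suppose that the $B_i$ are independent and that every $a_{ii}\neq0$. At every sampling rate, and also for unsampled decoders, the capacity region of (\ref{eqIC}) contains
$$
\{(R_1,\ldots,R_m)\in\mathbb R_+^m:R_i\le a_{ii}^2P_i/2,\ i\in[m]\}.
$$
It equals this box if and only if the interference graph has no directed cycle.
\end{thm}

\begin{proof}
{\bf The converse part.} If there is no cycle, number the users so that $a_{ij}=0$ for $j>i$. The interference at receiver $i$ is then determined by $(M_j,B_j)_{j<i}$, which is independent of $(M_i,B_i)$. Conditioning on these variables and applying (\ref{KZZ}) and Fano's inequality gives $R_i\le a_{ii}^2P_i/2$, even without sampling.

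{\bf The achievability part.} Give each sender $i$ a window of width $R_i+\eps$ in which it alone transmits, and let it write $M_i$ into $Y_i$. Its power tends to $2(R_i+\eps)/a_{ii}^2$, so Lemma~\ref{steer} achieves the box.

Now suppose that there is a cycle, and label a shortest one $1\to2\to\cdots\to k\to1$. There are no other arcs among its vertices. Only these $k$ senders transmit, only $M_1$ is sent, and only one window $J(0,\beta)$ is used.

Define $v$, $z$ and $V$ from $Y_1$ as in Lemma~\ref{steer}. Put $dW_j=dB_j/\sqrt{T-t}$ and $X_j=x_j/\sqrt{T-t}$, so that the energy of $X_j$ is $\int x_j^2dv$. Sender $1$ uses $x_1=-V/a_{11}$. Sender $j\in\{2,\ldots,k\}$ subtracts its own signal from its feedback and filters the remainder:
$$
dx_j=-x_j\,dv+\eps_j\,(a_{j,j-1}x_{j-1}\,dv+dW_j),\qquad x_j(0)=0 .
$$
Write $x_k=\eps_k\xi$, where $\xi$ obeys the equation for $x_k$ with $\eps_k$ replaced by $1$. Then
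$$
dV=(-\tfrac12V+\eps_ka_{1k}\xi)\,dv+dW_1 .
$$

At $\eps_k=0$, the linear system for $(V,x_2,\ldots,x_{k-1},\xi)$ is triangular and stable. Choose $\eps_2,\ldots,\eps_{k-1}$ in turn, nonzero and so small that in the stationary state
\begin{equation}\label{relay}
2a_{11}^2P_1\,\E x_j^2<P_j
\end{equation}
for $2\le j<k$. In that state, It\^o's formula gives
$$
\tfrac32\E[Vx_j]=\eps_ja_{j,j-1}\E[Vx_{j-1}]\quad(2\le j<k),\qquad
\tfrac32\E[V\xi]=a_{k,k-1}\E[Vx_{k-1}].
$$
Since $\E[Vx_1]=-1/a_{11}$, it follows that $\E[V\xi]\ne0$.

For small $\eps_k$ the system remains stable, and its stationary covariance is continuous in $\eps_k$. So (\ref{relay}) holds for all $2\le j\le k$. Moreover, a suitable sign of $\eps_k$ gives
$$
\rho:=\E V^2=1+2\eps_ka_{1k}\E[V\xi]\in(\tfrac12,1).
$$
By the ergodic theorem, the power of sender $j$ tends to $2\beta\,\E x_j^2$. All power constraints are therefore met if $\beta<a_{11}^2P_1/(2\rho)$. As $V$ is bounded in probability, the decoding argument of Lemma~\ref{steer} works for every $R_1<\beta$. This gives a point outside the box.
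\end{proof}

\section{Gaussian BCs}\label{BC}

Consider the BC
\begin{equation}\label{eqBC}
Y_i(t)=g_i\int_0^tX(s)\,ds+B_i(t),\qquad g_i=\sqrt{\snr_i}>0,\quad i\in[m].
\end{equation}
Here $B=(B_1,\ldots,B_m)$ is a Brownian motion with covariance matrix $K$ at time $1$, and $K_{ii}=1$. The sender has power limit $P$ and feedback of all outputs. For each nonempty $D\subset[m]$ there is a message of rate $R_D\ge0$, to be decoded by every receiver in $D$. Receiver $i$ thus decodes at total rate $\bar R_i=\sum_{D\ni i}R_D$.

\begin{assumption}\label{noise}
The smallest eigenvalue $\kappa$ of $K$ is positive, and there are numbers $\lambda_A\ge0$, indexed by the nonempty sets $A\subset[m]$, such that
\begin{equation}\label{cone}
g_ig_jK_{ij}=\sum_{A\supset\{i,j\}}\lambda_A\qquad\text{for all }i,j\in[m].
\end{equation}
\end{assumption}

The assumption holds in each of the following cases, with all unlisted $\lambda_A$ equal to $0$.
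\begin{itemize}
\item The noises are independent. Take $\lambda_{\{i\}}=\snr_i$; here $\kappa=1$.
\item All SNRs equal $\snr$, and all pairwise correlations equal $\rho\in[0,1)$. Take $\lambda_{[m]}=\rho\,\snr$ and $\lambda_{\{i\}}=(1-\rho)\snr$, for $m\ge2$.
\item The channel is physically degraded, with $\snr_1>\cdots>\snr_m$. Then $g_ig_jK_{ij}=\min(\snr_i,\snr_j)$. Take $\lambda_{[k]}=\snr_k-\snr_{k+1}$, with $\snr_{m+1}=0$.
\end{itemize}
It also passes to any subset of the receivers, and $\kappa$ does not decrease in doing so.

\begin{thm}\label{thmBC}
Under Assumption~\ref{noise}, the capacity region of (\ref{eqBC}) at sampling rate $0$ is
$$
\mathcal R_0=\Big\{(R_D)\ge0:\ \frac{\bar R_1}{\snr_1}+\cdots+\frac{\bar R_m}{\snr_m}\le\frac P2\Big\}.
$$
\end{thm}

\begin{thm}\label{thmBC2}
Under Assumption~\ref{noise}, let the sampling rate be $\nu>0$, and put $\gamma=\frac12\log(45e/\kappa)$.
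\begin{itemize}
\item[(a)] The capacity region contains $\mathcal R_0$. Every achievable $(R_D)$ satisfies
$$
\big([R_D-(\gamma+\tfrac12\log m)\nu]^+\big)_D\in\mathcal R_0 .
$$
\item[(b)] If all messages are private, $\frac12\log m$ in (a) may be replaced by $\pi^2/(2e^2)$.
\item[(c)] The capacity $C$ for one message common to all receivers satisfies $C^*\le C\le C^*+\gamma\nu$. Here $C^*$ is the largest $R$ such that, for some $Q\in[0,P]$,
\begin{equation}\label{Cstar}
\sum_{i=1}^m\frac1{\snr_i}\Big[R-\frac\nu2\log\Big(1+\frac{\snr_iQ}{\nu}\Big)\Big]^+\le\frac{P-Q}2 .
\end{equation}
\end{itemize}
For independent noises, the gaps in (b) and (c) are below $4.5$ and $3.5$ bits per sample, respectively.
\end{thm}

The proofs need a weighted sum of the entropies of all groups of outputs. We take the weights from the multivariate exponential distribution of Marshall and Olkin~\cite{mo67}. Give each set $A$ an independent exponential clock of rate $\lambda_A$. Starting from $[m]$, delete the elements of $A$ when its clock rings, and let $\mathcal S(x)$ be the set remaining at time $x$. Define
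$$
\mu_S=\int_0^\infty\mathbb P(\mathcal S(x)=S)\,dx\quad(S\ne\emptyset),\qquad N=\sum_{i=1}^m\frac1{\snr_i}.
$$
Sums over $S$ will run over nonempty sets. By (\ref{cone}) with $j=i$, the lifetime of $i$ is exponential with rate $\snr_i$. Therefore
\begin{equation}\label{marg}
\sum_{S\ni i}\mu_S=\frac1{\snr_i},\qquad\sum_S\mu_S\le\sum_S|S|\mu_S=N .
\end{equation}
The Markov chain $\mathcal S$ jumps from $S$ to $S\setminus A$ at rate $\lambda_A$ and ends at $\emptyset$. Adding up the expected decrements of any function $f$ on subsets gives
\begin{equation}\label{telescope}
\sum_S\mu_S\sum_A\lambda_A\big(f(S)-f(S\setminus A)\big)=f([m])-f(\emptyset).
\end{equation}

The following entropy inequality is the main step. We write $Y_S=(Y_i)_{i\in S}$, and similarly for other vectors and for submatrices.

\begin{lem}\label{key}
Let Assumption~\ref{noise} hold, and let $Y$ be given by (\ref{eqBC}) on $[0,1]$. Suppose that $X$ is progressively measurable for a filtration in which $B$ is a Brownian motion. Put $\En=\E\int_0^1X^2dt$ and $u=\E(\int_0^1X\,dt)^2$, and suppose $\En<\infty$. Then
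\begin{equation}\label{keyineq}
\Phi:=\sum_S\mu_S\big[h(B_S(1))-h(Y_S(1))\big]\le\frac\En2-\frac u8+\frac N2\log(9e).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: postponing the input.} Let $U=\int_0^1X\,dt$. Define $X'=0$ on $[0,\frac19]$ and $X'=X+\frac98\int_0^{1/9}X\,dt$ on $(\frac19,1]$. This input is adapted and has the same integral $U$, so it produces the same $Y(1)$. On $(\frac19,1]$ it differs from $X$ by a constant. Hence
$$
\int_0^1X'^2dt=\frac98U^2+\min_{c\in\mathbb R}\int_{1/9}^1(X-c)^2dt
\le\frac98U^2+\int_0^1(X-U)^2dt=\int_0^1X^2dt+\frac{U^2}8 .
$$
It therefore suffices to prove, for inputs vanishing on $[0,\frac19]$, that
\begin{equation}\label{reduced}
\Phi\le\frac\En2-\frac{3u}{16}+\frac N2\log(9e).
\end{equation}

\emph{Step 2: regularization.} Divide $[0,1]$ into cells $(j\eta,(j+1)\eta]$, with $1/(9\eta)$ an integer. Truncate $X$, average it over each cell, and delay the result by two cells. This approximates $X$ in $L^2(dt\times d\mathbb P)$ by bounded inputs that vanish on $[0,\frac19]$ and take on the cell $(j\eta,(j+1)\eta]$ a single value, known at time $(j-1)\eta$.

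Along this approximation, $\En$ and $u$ converge, and $Y(1)$ converges in $L^2$. The functional $-h$ is lower semicontinuous under $L^2$ convergence, since it differs from relative entropy with respect to a standard Gaussian by a second moment term and a constant. So it suffices to prove (\ref{reduced}) for the approximating inputs.

For such an input, consider a closed cell $[j\eta,(j+1)\eta]\subset[\frac19,1]$. There $Y(t)$ is the sum of two independent vectors. One is $B(t)-B((j-1)\eta)$, whose covariance is at least $\eta K$. The other has Gaussian tails and is affine in $t$, with bounded slope $(g_iX)_i$. Thus the density $p_S(t,y)$ of $Y_S(t)$ is a mixture of nondegenerate Gaussian densities. It is positive and smooth, it and its derivatives are $O(e^{-c|y|^2})$ for some $c>0$, and $|\log p_S|=O(1+|y|^2)$ by Jensen's inequality. Define
$$
\hat X_S=\E[X(t)|Y_S(t)],\qquad \xi_i^S=\frac1{g_i}(\partial_i\log p_S)(t,Y_S(t))\quad(i\in S).
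$$
Each $\xi_i^S$ is a conditional expectation of a Gaussian variable, so it is square integrable. These bounds justify the differentiations and integrations by parts below. In particular, integrating $\partial_ip_S$ over the coordinates outside a set $S'\subset S$ gives
\begin{equation}\label{project}
\E[\xi_i^S|Y_{S'}(t)]=
\begin{cases}\xi_i^{S'},&i\in S',\\ 0,&i\in S\setminus S'.\end{cases}
\end{equation}

\emph{Step 3: the entropy of each group.} Differentiating the mixture gives
$$
\partial_tp_S=\frac12\sum_{i,j\in S}K_{ij}\partial_i\partial_jp_S-\sum_{i\in S}g_i\,\partial_i\big(p_S\,\E[X(t)|Y_S(t)=y]\big).
$$
Multiply by $\log p_S$, integrate by parts, and use (\ref{cone}). With $\xi_A^S=\sum_{i\in A\cap S}\xi_i^S$, we obtain
\begin{align}
-\frac d{dt}h(Y_S(t))
&=\sum_{i\in S}g_i^2\,\E[\hat X_S\xi_i^S]-\frac12\sum_{i,j\in S}g_ig_jK_{ij}\,\E[\xi_i^S\xi_j^S]\notag\\
&=\sum_A\lambda_A\Big(\E[\hat X_S\xi_A^S]-\frac12\E(\xi_A^S)^2\Big)\notag\\
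&=\frac12\sum_A\lambda_A\Big(\E\hat X_S^2-\E(\hat X_S-\xi_A^S)^2\Big).\label{flow}
\end{align}

We bound the last square from below by conditioning. If $S\setminus A\ne\emptyset$, then (\ref{project}) shows that the conditional expectation of $\hat X_S-\xi_A^S$ given $Y_{S\setminus A}(t)$ is $\hat X_{S\setminus A}$. If $S\subset A$, then for any $i\in S$ its conditional expectation given $Y_i(t)$ is
$$
\delta_i:=\hat X_{\{i\}}-\xi_i^{\{i\}} .
$$
Accordingly, define
$$
f(S)=\frac12\int_{1/9}^1\E\hat X_S^2\,dt\quad(S\ne\emptyset),\qquad
f(\emptyset)=w:=\min_i\frac12\int_{1/9}^1\E\delta_i^2\,dt .
$$
Jensen's inequality and (\ref{flow}) give, for every nonempty $S$,
$$
h(Y_S(\tfrac19))-h(Y_S(1))\le\sum_A\lambda_A\big(f(S)-f(S\setminus A)\big).
$$
Since the input vanishes up to time $\frac19$, we have $h(Y_S(\frac19))=h(B_S(1))-|S|\log3$. Multiply by $\mu_S$ and sum. By (\ref{marg}), (\ref{telescope}) and $f([m])\le\En/2$,
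\begin{equation}\label{almost}
\Phi\le\frac\En2-w+N\log3 .
\end{equation}

\emph{Step 4: a lower bound on $w$.} Let $i$ attain the minimum defining $w$, and put $\varphi(t)=\E Y_i(t)^2$. Integration by parts gives $g_i\E[Y_i\xi_i^{\{i\}}]=-1$. So
$$
\varphi'=2g_i\E[Y_iX]+1=2g_i\E[Y_i\delta_i]-1\le2g_i\sqrt{\varphi\,\E\delta_i^2}.
$$
Integrating from $\varphi(\frac19)=\frac19$ and using Cauchy--Schwarz, we get
$$
\sqrt{\varphi(1)}\le\frac13+g_i\sqrt{\frac89\cdot2w}=\frac13+\frac43g_i\sqrt w .
$$
On the other hand, $g_iU=Y_i(1)-B_i(1)$ gives $g_i\sqrt u\le\sqrt{\varphi(1)}+1$. Since $1/g_i\le\sqrt N$, it follows that
$$
\frac9{16}u\le(\sqrt N+\sqrt w)^2\le\frac32N+3w .
$$
Thus $w\ge3u/16-N/2$. Substituting this into (\ref{almost}) proves (\ref{reduced}).
\end{proof}

\begin{rem}
Differentiating entropy along a diffusion and projecting scores are classical techniques; see~\cite{st59,mb07}. Playing a joint entropy against its marginals is also in the spirit of dependence balance bounds~\cite{hw89}. The additional point here is that the estimates for different groups telescope under the weights $\mu_S$, so that the energy is charged only once. For independent noises and unit SNRs, the lemma and subadditivity give
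$$
\sum_{i=1}^m\big[h(B_i(1))-h(Y_i(1))\big]\le\frac\En2+\frac m2\log(9e).
$$
Inequality (\ref{Follmer}), applied to each output or to the whole vector, has $m\En/2$ in place of $\En/2$.
\end{rem}

\begin{proof}[Proof of Theorems~\ref{thmBC} and~\ref{thmBC2}]
{\bf The converse part.} Consider a sequence of codes with vanishing error probability. Let $M$ denote all the messages, and let $\F_k$ be generated by $M$ and $B_0^{t_k}$. Define
$$
Z_k=\frac{Y(t_k)-Y(t_{k-1})}{\sqrt{t_k-t_{k-1}}},\qquad
U_k=\frac1{\sqrt{t_k-t_{k-1}}}\int_{t_{k-1}}^{t_k}X\,dt,
$$
and
$$
r_S=h(B_S(1))-\frac1n\sum_{k=1}^nh(Z_{k,S}|\F_{k-1}),\qquad
q=\frac1{4n}\sum_{k=1}^n\E U_k^2,\qquad \nu_T=\frac nT .
$$
By Cauchy--Schwarz, $Q:=\nu_Tq$ lies in $[0,P]$.

Given $\F_{k-1}$, Brownian scaling turns the $k$-th sampling interval into the setting of Lemma~\ref{key}, with the same energy, with input integral $U_k$, and with final output $Z_k$. Apply the lemma, take expectations and average over $k$. This gives
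\begin{equation}\label{budget}
\sum_S\mu_Sr_S\le\frac P{2\nu_T}-\frac q2+\frac N2\log(9e).
\end{equation}

We next relate $r_S$ to the rates. Put $\Gamma_S=g_S^{\top}K_S^{-1}g_S$. After whitening and a rotation, $Z_{k,S}$ becomes a standard Gaussian vector with $\sqrt{\Gamma_S}\,U_k$ added to its first coordinate. Whatever the dependence between $U_k$ and that vector, subadditivity and the Gaussian upper bound give
$$
h(Z_{k,S})-h(B_S(1))\le\log\Big(1+\sqrt{\Gamma_S\E U_k^2}\Big)\le\frac12\log\Big(5\big(1+\tfrac14\Gamma_S\E U_k^2\big)\Big).
$$
The chain rule bounds $I(M;Z_{1,S},\ldots,Z_{n,S})$ by $\sum_k[h(Z_{k,S})-h(Z_{k,S}|\F_{k-1})]$. So, by concavity,
\begin{equation}\label{cut}
\frac1nI(M;Z_{1,S},\ldots,Z_{n,S})\le r_S+\frac12\log\big(5(1+\Gamma_Sq)\big).
\end{equation}
For $S=\{i\}$ we have $\Gamma_S=\snr_i$, and Fano's inequality bounds the left side from below by $(\bar R_i-o(1))/\nu_T$. Moreover, subadditivity gives
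$$
r_S\ge\sum_{i\in S}r_{\{i\}}+\frac12\log\det K_S\ge\sum_{i\in S}\Big(r_{\{i\}}+\frac12\log\kappa\Big).
$$
Insert these two bounds into (\ref{budget}) and use (\ref{marg}). The same argument applies to any nonempty subset $H$ of the receivers, with the same $Q$. Hence
\begin{equation}\label{master}
\sum_{i\in H}\frac1{\snr_i}\Big[\bar R_i-\frac{\nu_T}2\log\Big(1+\frac{\snr_iQ}{\nu_T}\Big)-\gamma\nu_T\Big]\le\frac{P-Q}2+o(1)
\qquad\text{for all }H\subset[m].
\end{equation}

\emph{Sampling rate $0$.} Here $\nu_T\to0$, so the logarithmic terms vanish uniformly in $Q\in[0,P]$. Taking $H=[m]$ gives $(R_D)\in\mathcal R_0$.

In the remaining cases $\nu_T=\nu$. We pass to a subsequence along which $Q$ converges, and omit the $o(1)$ terms.

\emph{Part (c).} Every $\bar R_i$ equals the common rate $R$. Choose $H$ to consist of the positive terms in (\ref{master}). Then $R-\gamma\nu$ satisfies (\ref{Cstar}), so $R\le C^*+\gamma\nu$.

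\emph{Part (a).} With $N_H=\sum_{i\in H}1/\snr_i$, Jensen's inequality gives
$$
\sum_{i\in H}\frac{\log(1+\snr_iq)}{\snr_i}\le N_H\log\Big(1+\frac{mq}{N_H}\Big)\le N_H\log m+q .
$$
Put $c=(\gamma+\frac12\log m)\nu$. Substituting into (\ref{master}) and maximizing over $H$, we find $\sum_i[\bar R_i-c]^+/\snr_i\le P/2$. The claim follows since $\sum_{D\ni i}[R_D-c]^+\le[\bar R_i-c]^+$.

\emph{Part (b).} When all messages are private, Fano's inequality bounds the left side of (\ref{cut}) from below by $\sum_{i\in S}\bar R_i/\nu$, for every $S$. Also $\Gamma_S\le\kappa^{-1}\sum_{i\in S}\snr_i$ and $\kappa\le1$. Summing (\ref{cut}) with the weights $\mu_S$, and using (\ref{marg}) and (\ref{budget}), we get
$$
\frac1\nu\sum_i\frac{\bar R_i}{\snr_i}\le\frac P{2\nu}-\frac q2+\gamma N+\frac12\sum_S\mu_S\log\Big(1+q\sum_{i\in S}\snr_i\Big).
$$
Recall that $\mathbb P(i\in\mathcal S(x))=e^{-\snr_ix}$, and note that $se^{-sx}\le4/(e^2sx^2)$ for $s,x>0$. By Jensen's inequality, the last term above is at most
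$$
\frac12\int_0^\infty\log\Big(1+\frac{4qN}{e^2x^2}\Big)dx=\frac\pi e\sqrt{qN}\le\frac q2+\frac{\pi^2N}{2e^2}.
$$
Thus $\sum_i(\bar R_i-c')/\snr_i\le P/2$, where $c'=(\gamma+\pi^2/(2e^2))\nu$. Applying this to the subset of receivers with $\bar R_i>c'$ proves (b).

{\bf The achievability part.} Give receiver $i$ a window of its own, of width $\bar R_i+\eps$, and write into $Y_i$ the list of all messages it needs. By Lemma~\ref{steer}, the power tends to $2\sum_i(\bar R_i+\eps)/\snr_i$, and each receiver can read its list from $Y_i(T)$. This achieves $\mathcal R_0$ at every sampling rate.

For (c), fix $0\le R<C^*$. Decreasing slightly, if it is positive, the value of $Q$ that works for $C^*$, we may assume that (\ref{Cstar}) is strict for $R$. Put $I_i=\frac\nu2\log(1+\snr_iQ/\nu)$.

In the sampling intervals contained in $[0,T-1]$, send a codeword from an i.i.d.\ $\mathcal N(0,Q)$ codebook, holding each symbol for one interval. Receiver $i$ then sees a discrete-time Gaussian channel with mutual information $I_i$ per second. For each $i$, also assign the messages independently and uniformly to bins, at binning rate $\rho_i=[R-I_i]^++\eps$. Write the bin index into $Y_i$ in a window of width $\rho_i+\eps$.

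Receiver $i$ reads its bin index from $Y_i(T)$. The expected number of wrong messages in that bin is $O(e^{T(R-\rho_i)})$, and $R-\rho_i<I_i$. So joint typicality decoding within the bin succeeds with probability tending to $1$. The power tends to $Q+2\sum_i(\rho_i+\eps)/\snr_i$, which is below $P$ for small $\eps$. After enforcing the power constraint as in Section~\ref{prelim}, we fix a codebook and bins whose error probability is at most the average.
\end{proof}

\begin{rem}
For independent noises and unit SNRs, (\ref{Cstar}) gives
$$
C^*=\begin{cases}
\dfrac\nu2\log\Big(1+\dfrac P\nu\Big),&P\le(m-1)\nu,\\[3mm]
\dfrac\nu2\log m+\dfrac{P-(m-1)\nu}{2m},&P>(m-1)\nu .
\end{cases}
$$
Up to $3.5$ bits per sample, the common-message capacity therefore follows Shannon's formula (\ref{shannon}) until the energy per sample reaches $m-1$. Beyond that point it is linear in the power, with slope $1/(2m)$. Taking $P=(m-1)\nu$ shows that the term $\frac12\log m$ in Theorem~\ref{thmBC2}(a) is necessary, up to an additive constant.
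\end{rem}

\begin{rem}
The converse does not use even spacing. So Theorem~\ref{thmBC} remains true if the decoders keep their outputs at any common deterministic set of $o(T)$ times that includes $T$. Some hypothesis on the noise is needed, however. With unit SNRs and all pairwise correlations equal to $\rho$, the single-sample common-message capacity is $P/(2m)$ for every $\rho\in[0,1)$. At $\rho=1$ the outputs coincide, and it is $P/2$.
\end{rem}

\section{Conclusions and Future Work}

Continuous feedback lets an encoder store a message in the digits of one output sample. When all senders have feedback, this recovers the infinite bandwidth non-feedback regions of~\cite{lh14} for the MAC, the IC and the BC with private messages. Under Assumption~\ref{noise}, however, energy spent on the digits of one receiver's sample cannot also serve another receiver. Lemma~\ref{key} expresses this, and it determines the BC capacity region exactly at sampling rate $0$ and approximately at every positive rate.

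Several questions remain open. We have not found the exact BC region at positive sampling rates, or the single-sample region for noises outside Assumption~\ref{noise}, such as negatively correlated ones. For ICs with cycles, we have shown only that the region is larger than the box. Finally, our schemes use unbounded amplitudes and arbitrarily fast feedback. The converses still apply under amplitude limits or feedback delay, but the capacity regions may then be smaller.

\end{document}
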